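# Listing the M most probable configurations in order, in expected time O(M) plus a quasi-polynomial in the size of the junction tree

Claude

*Autonomous unpublished manuscript*

Nilsson (1998) showed how to list the $M$ most probable configurations of a junction tree in order of probability. His method and its successors spend at least logarithmic time per configuration on maintaining the order. This paper removes that cost when $M$ is large. For a junction tree of size $N$, we give a randomized algorithm that is always correct and has expected running time

$$O\left(N^6\log^4N+M\min\left\{\frac{\log N}{\log\log N},\ 1+\frac{\log^3N}{\log M}\right\}\right).$$

The time per configuration is thus $o(\log N)$ once $M\ge N^6\log^4N$, and constant once $M\ge N^{\log^2N}$. The potentials may be arbitrary non-negative reals. The machine has unit-cost real arithmetic without rounding, and integer words of $\Theta(\log(N+M))$ bits. Each configuration is returned as its probability and two pointers, from which it can be read in time linear in the number of cliques.

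*Keywords:* Bayesian network, fingerprint, junction tree, most probable explanation, randomized algorithm, ranked enumeration, sorting

## 1. Introduction

A junction tree stores a joint distribution as a product of small tables. A basic query asks for the $M$ configurations of highest probability, best first. An algorithm has two tasks here: to decide which configurations belong to the list, and to put them in order. Our subject is the second task. We write $p$ for the number of cliques and $N$ for the size of the tree, as defined in Section 2.

Dawid (1992) treated $M=1$, and Seroussi and Golmard (1994) treated general $M$ by propagating lists. Nilsson (1998) combined one propagation with repeated partitioning of the configuration space. His main result is the running time

$$O\big(p|\bar C|+Mp|\bar R|+Mp\log(pM)\big),\tag{1}$$

where $|\bar C|$ and $|\bar R|$ are the average numbers of states of a clique and of a residual.

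Later work reduced the cost per configuration. For a chain of cliques, the shortest-path algorithm of Eppstein (1998) gives an implicit list at constant cost per configuration if order is not required, and at cost $O(\log M)$ if it is. For bounded treewidth and state spaces, Eppstein and Kurz (2017) obtain $O(N+M\log N)$. Tziavelis *et al.* (2022) study the equivalent problem for acyclic joins. For cliques with boundedly many variables, they produce an explicit ordered list in time $O(N+M(p+\log M))$. Their logarithmic term shrinks on deep trees, down to $\log N$ on chains. Amarilli *et al.* (2024) obtain logarithmic delay for a related class of circuits.

The usual lower bound for sorting does not apply, because the $M$ probabilities are determined by only $N$ numbers. Fredman (1976) and Kane *et al.* (2019) showed that such dependence saves comparisons. It has been turned into a saving of time in two special cases.

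- Gawrychowski *et al.* (2024) remove the logarithm for chains whose weights come from a fixed transducer. Their cost per output is polynomial in the size of that transducer.
- Ordering all configurations of two independent variables with $n$ states each is the problem of sorting $X+Y$. Recent preprints solve it in deterministic time $O(n^2\log n/\sqrt{\log\log n})$ (arXiv:2612.23732) and in expected time $O(n^2)$ (arXiv:2612.50869). We do not improve on this case.

A general junction tree has up to $N$ unrelated weights, and its list interleaves many different tables of the form $X+Y$. In this paper we obtain a sublogarithmic cost per configuration for every junction tree once $M$ exceeds a polynomial in $N$, and a constant cost once $M$ exceeds a quasi-polynomial. We know of no earlier bound of either kind, even for chains with arbitrary real weights. The result is asymptotic and concerns total expected time. For small $M$ the earlier methods remain faster.

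The algorithm splits each configuration into a *head* and a *tail*, in such a way that there are few enough heads and tails to spend $O(N)$ time on each. It then replaces the real weights by long integers that predict the order, and sorts the resulting sums without writing them down. Integer replacement of weights goes back to Frank and Tardos (1987). Gawrychowski *et al.* (2024) use rounding by linear programming for ranked enumeration, and arXiv:2612.50869 also sorts with integer predictions. Other borrowed tools are credited where they occur. Our contribution is the decomposition, and its use to let many configurations share each memory access.

Section 2 fixes the notation and states the main theorem. Section 3 finds the $M$ configurations as a set, and Section 4 orders them. Section 5 adds up the running time, and Section 6 treats related problems.

## 2. Basic structure

### 2.1. *Entries and costs*

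Let $\mathscr T$ be a junction tree with $p$ cliques, and let $\mathscr H_A$ denote the set of configurations of a set $A$ of variables. We are given

$$f(x)=\frac{\prod_C a_C(x_C)}{\prod_S b_S(x_S)},$$

where $C$ ranges over the cliques, $S$ ranges over the separators, and the potentials are non-negative. The quotient is read as zero when its denominator vanishes. The *size* of $\mathscr T$ is

$$N=\sum_C|\mathscr H_C|\max\{1,\deg C\},$$

which is the order of the cost of one propagation. Logarithms are to base 2. In asymptotic arguments we may take $N$ larger than any fixed constant.

Root the tree and divide each clique potential by the potential on the separator above it, with the same convention about zero. Then $f=\prod_C\phi_C$. Replace each clique with $c>2$ children by a chain of $c-1$ copies, the added copies having potential 1. The new tree has at most $2p$ vertices, each with at most two children, which we call first and second.

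An *entry* is a pair $(C,x_C)$ with $\phi_C(x_C)>0$. Number the entries $1,\dots,d$, and note that $d\le N$. From now on, a configuration means one with $f(x)>0$. By the junction tree property, it is the same thing as a choice of one entry at each vertex, consistent on the separators. Let $\chi(x)\in\{0,1\}^d$ indicate the chosen entries. There are at most $2^N$ configurations.

Give entry $i=(C,x_C)$ the *cost*

$$w_i=-\log\phi_C(x_C)+\varepsilon2^i,$$

and let the cost of a set of entries be the sum of their costs. For sufficiently small $\varepsilon>0$, distinct sets have distinct costs, and increasing cost implies non-increasing probability. Neither $\varepsilon$ nor a logarithm is ever evaluated. We keep the product of the potentials and the sum of the numbers $2^i$ in two real registers, and use the second to break ties.

### 2.2. *The model of computation and the main theorem*

Arithmetic operations and comparisons on reals take unit time. There is no floor operation, so reals influence the rest of the computation only through comparisons. Integer words have $\Theta(\log(N+M))$ bits and support the usual arithmetic, shifts, addressing and random choice.

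**Theorem 1.** Let $f$ factorize on a junction tree of size $N\ge16$ with $p$ cliques, and suppose that $f$ is positive on at least $M\ge2$ configurations. In the model above, a randomized algorithm that never errs lists the $M$ most probable configurations, in non-increasing order of probability, in expected time

$$O\left(N^6\log^4N+M\min\left\{\frac{\log N}{\log\log N},\ 1+\frac{\log^3N}{\log M}\right\}\right).\tag{2}$$

Each configuration is given by its value and two pointers, from which its $p$ clique configurations can be read in time $O(p)$.

The proof is completed in Section 5. We shall often use that $\log M\le N$.

## 3. The M most probable configurations as a set

### 3.1. *Heads and tails*

Let $v$ be a vertex and $s$ a configuration of the separator above $v$. At the root this separator is empty. An *inner part* at $(v,s)$ is a consistent choice of entries in the subtree of $v$ that agrees with $s$. An *outer part* is such a choice for the remaining vertices. Any inner part and any outer part at $(v,s)$ together form a configuration.

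Put

$$R=N^2,\qquad K=\max\{R,\lceil M/R\rceil\}.$$

An inner part is *leading* if it is among the $R$ cheapest at its pair $(v,s)$. The restriction of a leading part to the subtree of a child is again leading, since otherwise it could be replaced in $R$ cheaper ways.

A *head* at $(v,s)$ is an inner part whose restrictions to the children's subtrees are all leading. Unless $v$ is the root, we also require that the head itself is not leading.

A *tail* at $(v,s)$ is an outer part with the following property: whenever the path from the root to $v$ enters a second child, the inner part at the corresponding first child is leading.

**Lemma 1.** Every configuration is, in exactly one way, the union of a head and a tail at the same pair $(v,s)$. For each of the $M$ cheapest configurations, the tail is among the $K$ cheapest tails at $(v,s)$. There are at most $N^5$ heads.

*Proof.* Given a configuration, walk down from the root, always entering the earliest child whose inner part is not leading. Stop when there is no such child. At the stopping vertex the configuration splits into a head and a tail.

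Conversely, suppose that it splits in this way at $v$. If $v$ is the root, the walk stops at once. Otherwise the inner part at $v$ is not leading, so neither is the inner part at any ancestor of $v$. The condition on the tail forces the walk to follow the path to $v$, and the condition on the head stops it there. This proves uniqueness.

At the root there is only the empty tail. At any other vertex, the $R$ leading parts are all cheaper than the head. If $K$ tails were cheaper than the given one, there would be $RK\ge M$ cheaper configurations.

Finally, a head is determined by one entry and at most two leading parts, so there are at most $NR^2=N^5$ heads. □

**Lemma 2.** All heads, and the ordered list of the $K$ cheapest tails at every pair $(v,s)$, can be computed in time $O(N^5+M)$. They are represented by $O(N^5+M/N)$ records. Apart from the empty tail, each record consists of a cost, one entry, and at most two pointers to earlier records.

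*Proof.* First compute the $K$ cheapest inner parts at every pair, from the leaves upwards. For each entry, a heap finds the $K$ cheapest sums from the two relevant child lists in time $O(K\log K)$. Sort together the candidates belonging to the same $(v,s)$, and keep the first $K$, or all of them if there are fewer.

Then work downwards. A tail at a child of $v$ consists of an entry of $v$, a tail at $v$, and an inner part at the sibling if there is one. If the child is a second child, this inner part must be leading. Each entry therefore again calls for the $K$ cheapest sums from two known lists.

The two passes create $O(NK)$ records in time $O(NK\log(NK))=O(N^4+M)$. To list the heads, try every entry with all leading parts at the children. Except at the root, compare each result with the $R$th cheapest inner part to see whether it is leading. □

Each head defines a *row*, obtained by joining it to the successive stored tails at its pair. There are at most $r=N^5$ rows. Each is increasing in cost, and any position in it can be read in constant time. By Lemma 1, the rows are disjoint and contain the $M$ cheapest configurations. We call these $M$ configurations the *items*.

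The $j$th smallest element in $r$ sorted arrays can be found in time $O(r\log(j+1))$ (Frederickson and Johnson, 1982). Hence

$$\text{the item of any prescribed rank can be found in time }O(N^5\log M).\tag{3}$$

Apply (3) to rank $M$, and read each row up to the cost obtained. This lists the items.

If $M\le N^6$, we now sort the items by comparisons, which proves Theorem 1 in that case. **Henceforth we assume $M>N^6$.** The number of records in Lemma 2 is then $O(M/N)$, so we can afford $O(N)$ work on each.

### 3.2. *Buckets*

**Lemma 3.** In time $O(M)$, the items can be divided into an ordered sequence of at most $2M/N^6$ *buckets*, each consisting of at most $2N^6$ items of consecutive ranks.

*Proof.* Mark every $N$th item of each row. Sorting the marked items takes time $O((M/N)\log M)=O(M)$. End a bucket at every $r$th marked item. This gives at most $M/(Nr)+1\le2M/N^6$ buckets.

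A row with $j$ marked items in a bucket has at most $(j+1)N$ items there. A bucket therefore has at most $2rN$ items.

To distribute the items, merge each row with the list of bucket boundaries. This takes time $O(M+rM/N^6)=O(M)$. □

## 4. The M most probable configurations in order

### 4.1. *Introduction to the algorithm*

Sorting each bucket by comparisons would cost $O(\log N)$ per item. We improve on this in three phases.

**Scoring-phase.** Each item receives an integer *score*, which is the sum of a score for its head and a score for its tail. Apart from a small set of items, scores and costs give the same order.

**Ordering-phase.** Each bucket is put in a *provisional order*. This means that $z$ precedes $z'$ whenever $z$ has both the smaller score and the smaller cost. Sections 4.4 and 4.5 give two methods, one for each term of the minimum in (2).

**Repair-phase.** The few misplaced items are removed, sorted and merged back.

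### 4.2. *The scoring-phase*

We use two published results.

**(A)** (Blumer *et al.*, 1989.) Let a distribution on $\mathbb R^d$ be supported on vectors $a$ with $a\cdot w>0$, and let $0<\eta<1/2$. A sample of $O((d/\eta)\log(1/\eta))$ independent vectors has the following property with probability at least $1-\eta$: every $W$ with $a\cdot W>0$ throughout the sample satisfies $\Pr(a\cdot W\le0)\le\eta$.

**(B)** (Vaidya, 1990.) A linear program with integer data, $m$ constraints and $d$ variables can be solved with $O(((m+d)d^2+(m+d)^{3/2}d)\Lambda)$ arithmetic operations at a precision of $O(\Lambda)$ bits. Here $\Lambda$ bounds the bit length of $m+d$ and of all subdeterminants of the data.

The windows of doubling length in the next proof are a device from monotonicity testing (see Ergün *et al.*, 2000).

**Theorem 2.** In time $O(N^6\log^4N+M)$ we can compute a random vector $W$ of non-negative integers, each of $O(N\log N)$ bits, such that:

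1. the scores $W\cdot\chi(z)$ of the items are distinct;
2. there is a set of *bad* items, of expected size $O(M/\log N)$, outside which the order by score is the order by cost.

*Proof.* Identify the items with their ranks, and put $\ell=\lceil\log M\rceil$. Draw a random pair as follows. Choose, independently and uniformly, $i\in\{1,\dots,M\}$ and $j\in\{0,\dots,\ell\}$, and then an offset uniformly from $\{\pm1,\dots,\pm2^j\}$. Pair $i$ with $i$ plus the offset. If the latter is out of range, use the pair $\{1,2\}$ instead.

Let $a$ be the indicator vector of the dearer item minus that of the cheaper. Then $a\in\{-1,0,1\}^d$ and $a\cdot w>0$. We say that $W$ *misjudges* the pair if $a\cdot W\le0$.

Take $\eta=1/((\ell+1)\log N)$, and draw the sample $a_1,\dots,a_m$ required by (A). Here $m=O(N\ell\log^2N)$. By (3), drawing it takes time $O(N^6\ell^2\log^2N)$.

The system $a_j\cdot W\ge1$ $(1\le j\le m)$ is solved by a multiple of $w$. It therefore has a basic solution, whose coordinates are at most $d!\le N^N$ in absolute value by Cramer's rule. Hence the system

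$$a_j\cdot W\ge N\quad(1\le j\le m),\qquad |W_i|\le N^{N+1}\quad(1\le i\le d)$$

is feasible. Solve it by (B), with $\Lambda=O(N\log N)$. With fast integer multiplication this takes time $N^5\ell^{O(1)}$. Round the solution to the nearest integers, which leaves every $a_j\cdot W$ positive.

Both running times are $O(N^6\log^4N)$ if $M\le N^7$, and $O(M)$ otherwise. By (A), the probability that a fresh pair is misjudged has expectation at most $2\eta$.

Call rank $i$ bad if, given that $i$ was drawn, the pair is misjudged with probability at least $1/(8(\ell+1))$. By Markov's inequality, the expected number of bad ranks is at most $16(\ell+1)\eta M=16M/\log N$.

Suppose that a pair $i<i'$ is misjudged. Every rank strictly between them then forms a misjudged pair with $i$ or with $i'$. Counting the pair itself at both ends, $i$ and $i'$ together have at least $i'-i+1$ misjudged partners in $[i,i']$. Let $j$ be least with $2^j\ge i'-i$. One of the two ranks has at least $2^{j-2}$ misjudged partners among its $2^{j+1}$ offsets, and is therefore bad. This proves the second assertion.

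Finally, replace $W_i$ by $2^{d+1}W_i+2^i$. This preserves strict inequalities between scores and separates equal scores. Then add a common constant to make all coordinates non-negative. Differences of scores are unchanged, because all configurations contain the same number of entries. □

### 4.3. *Reading the scores*

By following the records of Lemma 2, we compute the scores of all heads and stored tails in time $O(M)$. We cannot afford to do the same for the items. Instead we read their prefixes through residues modulo a random prime, as in Karp and Rabin (1987).

Let $\beta$ be the power of two in $[N^{10},2N^{10})$. Choose a power of two $L=O(N)$ such that all scores, including those of heads and tails, are below $\beta^{L-1}$. Draw one uniformly random integer from $[0,\beta^L)$ and add it, modulo $\beta^L$, to every head score. Independently, draw a uniformly random prime $q\in[N^{20},2N^{20}]$.

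For an item $z$, let $A$ be the shifted score of its head and $B$ the score of its tail. The *string* of $z$ consists of the $L$ base-$\beta$ digits of $(A+B)\bmod\beta^L$, most significant first. Write $z[i]$, $A[i]$ and $B[i]$ for the integers formed by the first $i$ digits. The residue $z[i]\bmod q$ is a *fingerprint*.

A bucket is *regular* if

- every digit of each of its strings lies in $[2,\beta-3]$, and
- $q$ divides no non-zero number $z[i]-z'[i]+e$, where $z$ and $z'$ are in the bucket, $i\le L$ and $|e|\le2$.

**Lemma 4.** Each bucket is regular with probability $1-O(N^{-3})$. In a regular bucket, the strings are ordered lexicographically as the scores are, and prefixes of equal length are equal exactly when their fingerprints are. After $O(M)$ preparation in total, any digit or fingerprint of an item in a regular bucket can be computed in constant time, from one table record for its head and one for its tail.

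*Proof.* Each string is uniformly distributed, so the first condition fails with probability at most $2N^6\cdot4L/\beta=O(N^{-3})$. The second condition concerns $O(N^{13})$ numbers. Each has $O(N\log N)$ bits, and hence $O(N)$ prime factors in the range of $q$. That range contains $\Omega(N^{20}/\log N)$ primes, which gives the stated probability.

If adding the shift to the score of an item had reached $\beta^L$, its first digit would be zero. So no wrap-around occurs in a regular bucket, and the order is preserved. The assertion about fingerprints is the case $e=0$ of the second condition.

For every head, every stored tail and every $i$, tabulate the $i$th digit, the $(i+1)$th digit, and the prefix of length $i$ modulo $q$. This takes time $O(L)$ for each head or tail. We have

$$z[i]=A[i]+B[i]+c_i,\qquad c_i\in\{0,1\},\quad c_L=0.\tag{4}$$

For $i<L$, the $(i+1)$th digits of $A$ and $B$ cannot add up to $\beta-1$, since that digit of $z$ would then be $0$ or $\beta-1$. Hence $c_i=1$ exactly when they add up to at least $\beta$. Equation (4) now yields both the fingerprint and the $i$th digit. □

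### 4.4. *Ordering by search*

The first method locates every item among a small random sample. As in the predecessor search of Beame and Fich (2002), each step reduces either the number of candidates or the number of relevant digits. Several prefixes are tested at once by packing short hash values into a word, in the manner of Andersson *et al.* (1998) and Baran *et al.* (2008).

Let $F$ be a power of two with $F=\Theta(\log^{1/4}N)$. Define a hierarchy of *blocks* of digit positions. The top block is $(0,L]$, and a block $I$ of length greater than one is divided into $\min\{F,|I|\}$ equal sub-blocks. The hierarchy has depth $O(\log N/\log\log N)$. The *stops* of a block are its two endpoints and the endpoints of its sub-blocks.

Choose $\gamma$ uniformly from $\{1,\dots,q-1\}$, and put

$$\sigma(u)=\left\lfloor 2^F(\gamma u\bmod q)/q\right\rfloor .$$

For every head and every block, pack into one word the values $\sigma(A[i])$ at the stops of that block. Do the same for the tails. This takes time $O(L)$ for each head or tail, and $O(M)$ in all.

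Fix a regular bucket, an item $z$ in it, and a block $I$. A *panel* is a set of at most $F^2+1$ prefixes of strings in the bucket, each ending at a stop of $I$, with two properties:

- all members extend one member $u$, which is a prefix of $z$;
- the set is closed under truncation to earlier stops, down to $u$.

A member $z'[i]$ is described by the number of its stop and by $\sigma(A'[i])$ and $\sigma(B'[i])$, where $A'$ and $B'$ belong to $z'$.

**Lemma 5.** Let a panel be chosen independently of $\gamma$, with its descriptions packed into $O(1)$ words. Its longest member that is a prefix of $z$ can be found in expected constant time, using tables of size $N^{o(1)}$.

*Proof.* Say that $z'[i]$ *passes* if, for some $e\in\{-1,0,1\}$, the number

$$\sigma(A[i])+\sigma(B[i])-\sigma(A'[i])-\sigma(B'[i])-\sigma(e)\tag{5}$$

is within 3 of a multiple of $2^F$. Put $D_e=A[i]+B[i]-A'[i]-B'[i]-e$. Modulo $2^F$, the number (5) differs from $2^F\gamma D_e/q$ by less than 3.

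If $z'[i]=z[i]$, then some $D_e$ vanishes by (4), so $z'[i]$ passes. If $|z'[i]-z[i]|>2$, then regularity makes every $D_e$ non-zero modulo $q$. In that case $\gamma D_e$ is a uniform non-zero residue, and $z'[i]$ passes with probability $O(2^{-F})$.

The descriptions of the panel and of $z$ occupy $O(F^3)=o(\log N)$ bits. One table lookup therefore lists the passing members, longest first. Test them by fingerprint until one matches.

The expected number of failed tests with $|z'[i]-z[i]|>2$ is $O(F^22^{-F})=O(1)$. In any other failed test, $z'[i]$ shares its first $i-1$ digits with $z$, because the $i$th digit of $z$ lies in $[2,\beta-3]$. Its truncation to the preceding stop is thus a matching member of the panel. All these tests consequently occur at the stop just after the answer, and there are at most four of them. □

Apply Lemma 5 to the prefixes of a single item $z'\ne z$, and descend each time into the sub-block containing the first difference. In this way,

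$$\text{two strings are compared, and their first difference found, in expected time }O\!\left(\frac{\log N}{\log\log N}\right).\tag{6}$$

**Theorem 3.** After the preparation above, a regular bucket of $n$ items can be put in provisional order in expected time $O(N+n\log N/\log\log N)$.

*Proof.* Include each item in a sample $P$ independently with probability $1/\lceil\log N\rceil^3$, and sort $P$ by score using (6). A *sample prefix* is a prefix of a string in $P$. The samples that share it form an interval of $P$, and their number is its *weight*.

*The search structure.* Let $I=(i_0,i_1]$ be a block. A sample prefix of length $i_0$ *branches in* $I$ if it has at least two extensions to sample prefixes of length $i_1$. A *node* is a pair $(I,u)$, where $u$ is a sample prefix that ends at a stop of $I$ and whose first $i_0$ digits branch in $I$.

To list the nodes, take each adjacent pair in $P$ and each block containing the position of their first difference. Insert the prefixes of both strings at all stops of that block. Every node arises in this way, since the interval of each length-$i_1$ extension of a branching prefix borders the interval of another. There are thus $O(|P|F\log N)$ nodes.

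Store the nodes in a hash table, keyed by block, length and fingerprint. Find the interval of each by binary search with fingerprints.

With each node $(I,u)$, store its *heavy extensions*. These are the nodes $(I,u')$ such that $u'$ extends $u$, possibly trivially, and has at least $1/F$ of its weight. There are at most $F$ at each later stop, and they are closed under truncation down to $u$. Hence they form a panel for any item with prefix $u$. The lists are built by offering each node to its at most $F+1$ truncations.

The whole construction takes expected time $O(|P|\log^3N)$, whose expectation is $O(n)$.

*The search.* If $P$ is empty there is nothing to locate. Otherwise, for $z\notin P$, we maintain a block $I=(i_0,i_1]$ and a sample prefix $u$ such that

- $u$ is a prefix of $z$ ending at a stop of $I$, and
- $z[i_1]$ is not a sample prefix.

Initially $I=(0,L]$ and $u$ is empty. While $(I,u)$ is a node and $|I|>1$, use Lemma 5 to find the longest heavy extension $u'$ that is a prefix of $z$. By the invariant, there is a next stop $i$ after the end of $u'$.

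- If $(I,z[i])$ is a node, replace $u$ by $z[i]$. This extension is not heavy, so the weight falls by a factor of more than $F$.
- Otherwise $z[i]$ is not a sample prefix. Replace $u$ by $u'$, and $I$ by its sub-block ending at $i$.

The invariant is preserved, and the number of steps is $O(\log_F(nL))=O(\log N/\log\log N)$. The panels visited do not depend on $\gamma$, since Lemma 5 always returns the correct answer.

The search ends on entering a block, with $u$ of length $i_0$. If $(I,u)$ is not a node, all samples extending $u$ agree through position $i_1$, and $z$ differs from them within $I$. Then $z$ lies immediately before or after their interval, and one comparison (6) decides which.

Otherwise $|I|=1$, and it remains to place the next digit of $z$ among the next digits of the stored extensions of $u$. We answer all these questions together by radix sorting the pairs (node, digit). The keys have $O(\log N)$ bits, so this takes expected time $O(n+N)$.

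*The gaps.* Every item outside $P$ has now been assigned, by score, to a gap between samples. Sort each gap by cost. The gap containing a given item has expected size $O(\log^3N)$, so by Jensen's inequality this takes expected time $O(n\log\log N)$. Items in the same gap are ordered by cost, and all other pairs by score. The order is therefore provisional. □

### 4.5. *Ordering in packed form*

Assume now that $\log M\ge\log^2N$. Within its bucket an item can be named with $O(\log N)$ bits, so one word holds many items. The difficulty is that their tails are scattered through memory. We shall see that the rows allow the tails to be consulted in packed form as well.

A *short record* has $O(\log N)$ bits. A *packed list* stores

$$k=\lfloor c\log M/\log N\rfloor$$

short records per word, where $c>0$ is a sufficiently small constant. A *scan* passes through a list with a state of $O(\log N)$ bits. For each record it updates the state and writes $O(1)$ short records, by a fixed constant-time rule. A *join* attaches to each record of one list the unique record with the same key in another.

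The next lemma is a table-lookup form of packed sorting (compare Albers and Hagerup, 1997).

**Lemma 6.** After $o(M)$ preparation, packed lists of total length $n\le N^{O(1)}$ can be scanned, sorted or joined in time $O((n/k+1)\log N)$, for any fixed finite collection of rules and keys. Concatenating $j$ lists, or cutting a sorted list into its $j$ segments of equal key, takes time $O(n/k+j)$.

*Proof.* Choose $c$ so that $2k$ records and a state occupy at most $\frac12\log M$ bits. All the following tables can then be built in time $\sqrt M\log^{O(1)}M$.

One lookup performs $k$ steps of a scan, sorts $k$ records, or finds the first change of key among $k$ records. Given the next $k$ records of each of two sorted lists, one lookup returns the $k$ smallest and the number taken from each list. Merging thus costs $O(1)$ per word, and merge sort has the stated cost. A join is a sort followed by a scan. Lists are cut and concatenated with shifts. □

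A *request* is a short record that names an item of a bucket and a position $i$. Its *answer* is the $i$th digit and the fingerprint of length $i$, as computed by the rule of Lemma 4.

**Lemma 7.** After $O(M)$ preparation, the following can be done any number of times. Given, for each bucket of $n$ items, a packed list of at most $2n$ requests, all the answers can be attached to their requests in total time

$$O\left(\frac{M\log N}{k}+\frac MN\right).$$

*Proof.* Cut each list of tails into *tiles* of $N$ consecutive tails, the last tile possibly being shorter. There are $O(N)$ non-empty lists, each of length at most $K$. Hence there are $O(M/N^2)$ tiles.

Call a bucket and a tile *linked* if some item of the bucket has its tail in the tile. Along a row, the bucket changes at most $2M/N^6$ times, and the tile changes once every $N$ items. Summing over the at most $N^5$ rows, we find that

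$$\text{the number of links is }O(M/N).\tag{7}$$

A bucket has at most $2N^6$ links. A tile has at most $N^6$, since each row has at most $N$ items with tails in it. Number the links locally at each bucket and at each tile. Within its bucket, an item is then described by its head, the local number of its link, and the position of its tail in the tile. This description has $O(\log N)$ bits.

For each tile, pack the table records of Lemma 4 for its tails, of which there are $O(NL)=O(N^2)$. Pack the $O(N^5L)=O(N^6)$ table records for the heads into one further list. All this preparation takes time $O(M)$, using radix sorting to identify the links.

The requests are answered in four steps.

1. Each bucket joins its requests with the list for the heads.
2. Each bucket sorts its requests by link, cuts the list into segments, and hands each segment to its tile.
3. Each tile labels the arriving requests with its own number for their link, concatenates them, and joins them with its table. It then sorts them by link and returns the segments.
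4. Each bucket concatenates the returned segments and computes the answers in one scan.

Every list involved has length $N^{O(1)}$. There are at most $2M$ requests, and the tables of the tiles hold $O(M)$ records in all. The list for the heads is used once per bucket, which by Lemma 3 amounts to $O(M)$ further records.

By Lemma 6, the work is $O(M\log N/k)$, plus $O(\log N)$ for each bucket and tile, plus $O(1)$ for each link. The last two contributions are $O(M/N)$, by the counts above and (7). □

We now apply the halving of keys due to Kirkpatrick and Reisch (1984), with fingerprints in place of the key halves.

**Theorem 4.** If $\log M\ge\log^2N$, all buckets can be permuted in total time

$$O\left(M+\frac{M\log^3N}{\log M}\right)$$

so that every regular bucket is sorted by score.

*Proof.* A *task* is a pair $(Z,(i_0,i_1])$, where $Z$ is a set of at least two items from one bucket. In a regular bucket we maintain that the members of $Z$ agree in their first $i_0$ digits and have distinct prefixes of length $i_1$. The first task consists of the whole bucket and the interval $(0,L]$.

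If $i_1-i_0>1$, let $i$ be the midpoint. Divide $Z$ into classes by the fingerprint of length $i$, and choose one representative from each class. The next generation contains

- one task on $(i_0,i]$, consisting of the representatives, and
- one task on $(i,i_1]$ for each class.

Sets with a single member are omitted. The invariant is preserved, by Lemma 4.

If there are $j$ classes, the sum of $|Z'|-1$ over the new sets $Z'$ is $(j-1)+(|Z|-j)=|Z|-1$. Since $|Z'|\le2(|Z'|-1)$ for every task, a bucket of $n$ items has tasks of total size at most $2n$ in each generation.

After $\log L$ generations every interval has length one, and each task is sorted by the digit at that position. Now go back through the generations. Sort each task first by the rank of the class representative among the representatives, and then by rank within the class. An omitted set gives its member rank 1. In a regular bucket, induction shows that every task is sorted by score. In any other bucket the same steps, with ties broken arbitrarily, produce some permutation, and the bound $2n$ still holds.

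For each bucket, store a generation as a packed list with one record for each member of each task. The record contains a local task number, the interval, and the description of the item. Forming the next generation takes one application of Lemma 7 and $O(1)$ sorts and scans, which form the classes, number the new tasks and omit the singletons. On the way back, two joins retrieve the two ranks, and a sort and a scan compute the new ones.

Each generation therefore costs $O(M\log N/k+M/N)$. There are $O(\log N)$ generations, and $k=\Theta(\log M/\log N)$. Preparation and unpacking cost $O(M)$. □

### 4.6. *The algorithm*

The repair-phase uses a known method for nearly sorted lists (compare Cook and Kim, 1980).

**Lemma 8.** Suppose that a list of $n$ items becomes increasing in cost when some unknown $b$ items are deleted. Then it can be sorted in time $O(n+b\log n)$, without knowledge of $b$.

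*Proof.* Read the items onto a stack. Whenever the next item is cheaper than the top of the stack, set both aside. The stack remains increasing. Each pair set aside contains one of the $b$ items, so at most $2b$ items are set aside. Sort these and merge them with the stack. □

The complete algorithm is as follows.

**Step 1.** Compute the heads, tails and items (Section 3.1). If $M\le N^6$, sort the items by cost and stop.

**Step 2.** Divide the items into buckets (Lemma 3).

**Step 3.** Scoring-phase: compute $W$ (Theorem 2) and the tables of Lemma 4.

**Step 4.** Ordering-phase:

- If the second term of the minimum in (2) is the smaller, apply Theorem 4. In this case $\log M\ge\log^2N$, as that theorem requires.
- Otherwise apply the method of Theorem 3 to each bucket. Since regularity is not checked, interleave it with a merge sort by cost, and accept the first permutation of the bucket that either produces.

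**Step 5.** Repair-phase: apply Lemma 8 to each bucket, and concatenate the buckets.

## 5. Complexity analysis

*Proof (Theorem 1).* The case $M\le N^6$ was settled in Section 3.1, so let $M>N^6$.

Steps 1 and 2 are deterministic. They find the correct items and divide them into intervals of ranks. Step 5 sorts each interval by cost, whatever permutation it receives. The output is therefore always correct.

An item is given by pointers to its head and tail. Their records contain one entry for each of at most $2p$ vertices, so the configuration can be read in time $O(p)$. Its value is the product of the two stored values.

Steps 1–3 take expected time $O(N^6\log^4N+M)$. In Step 4, the packed method has the cost stated in Theorem 4. By Theorem 3 and Lemma 3, the search method takes expected time $O(M\log N/\log\log N)$ on the regular buckets.

A bucket of $n$ items that is not regular costs $O(n\log N)$ in the interleaved search and in Step 5. This case has probability $O(N^{-3})$, so its expected total contribution is $O(M)$.

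After Step 4, every regular bucket is in provisional order. By Theorem 2, deleting its bad items leaves it increasing in cost. The expected total number of bad items is $O(M/\log N)$, and every bucket has $\log n=O(\log N)$. By Lemma 8, Step 5 takes expected time $O(M)$.

Adding these terms gives (2). □

**Corollary 1.** Under the assumptions of Theorem 1, and with the same representation of the output, the expected running time is

$$O\big(N^{\log^2N}+M\big).$$

In particular, it is $O(M)$, which is optimal, whenever $M\ge N^{\log^2N}$.

*Proof.* Put $M_0=N^{\log^2N}=2^{\log^3N}$. If $M\ge M_0$, the second term of the minimum in (2) is at most 2. If $M<M_0$, then $M/\log M=O(M_0/\log M_0)$, so $M\log^3N/\log M=O(M_0)$. Finally, $N^6\log^4N=O(M_0)$. □

Table 1 compares the bounds. Writing out every configuration adds $O(p)$ to each implicit bound. For explicit output and $M\ge N^6\log^4N$, Theorem 1 therefore replaces the cost $p|\bar R|+p\log(pM)$ per configuration in (1) by at most $O(p+\log N/\log\log N)$.

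**Table 1.** *Orders of running time*

| Method | Trees | Output | Additive term | Per configuration |
|---|---|---|---|---|
| Nilsson (1998) | all | explicit | $N$ | $p\lvert\bar R\rvert+p\log(pM)$ |
| Eppstein (1998), ordered | chains | implicit | $N$ | $\log M$ |
| Eppstein and Kurz (2017) | bounded clique tables | implicit | $N$ | $\log N$ |
| Tziavelis *et al.* (2022) | bounded clique arity | explicit | $N$ | $p+\log M$; on chains $p+\log N$ |
| Theorem 1 (expected) | all | implicit | $N^6\log^4N$ | $\log N/\log\log N$ |
| Corollary 1 (expected) | all | implicit | $N^{\log^2N}$ | $1$ |

## 6. Solving related problems

### 6.1. *Marginals and minimization*

Suppose that a marginal $f_A$ has been represented on a junction tree, for instance by the methods in Section 6.1 of Nilsson (1998). Theorem 1 then applies to $f_A$, with $N$ the size of that tree. To list the smallest positive values of $f$, replace every positive potential by its reciprocal.

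### 6.2. *Additive costs*

The algorithm only combines and compares costs, so it applies directly to sums of real weights. The following bounds are expected times for implicit ordered output.

The subset sums of $n$ reals correspond to $n$ independent binary variables, so $N=O(n)$. The $M$ smallest can therefore be listed in time $2^{O(\log^3n)}+O(M)$.

Next take a simple acyclic directed graph with $n$ vertices, real edge lengths, a source and a target. Delete the edges leaving the target, and add a loop of length zero there. Paths from source to target now correspond one-to-one to walks of $n-1$ steps between them. These walks are the configurations of a chain with $N=O(n^3)$. The $M$ shortest paths can thus be listed in time $2^{O(\log^3n)}+O(M)$, and also in time $n^{O(1)}+O(M\log n/\log\log n)$.

We have not shown that a polynomial additive term and a constant cost per configuration can be achieved together. Whether every junction tree admits ordered output in time $N^{O(1)}+O(M)$ is left open.

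## References

Albers, S. and Hagerup, T. (1997) Improved parallel integer sorting without concurrent writing. *Information and Computation*, **136**, 25–51.

Amarilli, A., Bourhis, P., Capelli, F. and Monet, M. (2024) Ranked enumeration for MSO on trees via knowledge compilation. *International Conference on Database Theory*. arXiv:2310.00731.

Andersson, A., Hagerup, T., Nilsson, S. and Raman, R. (1998) Sorting in linear time? *Journal of Computer and System Sciences*, **57**, 74–93.

arXiv:2612.23732. Sorting $X+Y$ in sublogarithmic time per output on the real RAM. Preprint.

arXiv:2612.50869. Sorting $X+Y$ in expected quadratic time on a word RAM. Preprint.

Baran, I., Demaine, E. D. and Pătraşcu, M. (2008) Subquadratic algorithms for 3SUM. *Algorithmica*, **50**, 584–596.

Beame, P. and Fich, F. E. (2002) Optimal bounds for the predecessor problem and related problems. *Journal of Computer and System Sciences*, **65**, 38–72.

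Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989) Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, **36**, 929–965.

Cook, C. R. and Kim, D. J. (1980) Best sorting algorithm for nearly sorted lists. *Communications of the ACM*, **23**, 620–624.

Dawid, A. P. (1992) Applications of a general propagation algorithm for probabilistic expert systems. *Statistics and Computing*, **2**, 25–36.

Eppstein, D. (1998) Finding the $k$ shortest paths. *SIAM Journal on Computing*, **28**, 652–673.

Eppstein, D. and Kurz, D. (2017) $K$-best solutions of MSO problems on tree-decomposable graphs. arXiv:1703.02784.

Ergün, F., Kannan, S., Kumar, S. R., Rubinfeld, R. and Viswanathan, M. (2000) Spot-checkers. *Journal of Computer and System Sciences*, **60**, 717–751.

Frank, A. and Tardos, É. (1987) An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, **7**, 49–65.

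Frederickson, G. N. and Johnson, D. B. (1982) The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. *Journal of Computer and System Sciences*, **24**, 197–208.

Fredman, M. L. (1976) How good is the information theory bound in sorting? *Theoretical Computer Science*, **1**, 355–361.

Gawrychowski, P., Manea, F. and Schmid, M. L. (2024) Revisiting weighted information extraction: a simpler and faster algorithm for ranked enumeration. arXiv:2409.18563.

Kane, D. M., Lovett, S. and Moran, S. (2019) Near-optimal linear decision trees for $k$-SUM and related problems. *Journal of the ACM*, **66**. arXiv:1705.01720.

Karp, R. M. and Rabin, M. O. (1987) Efficient randomized pattern-matching algorithms. *IBM Journal of Research and Development*, **31**, 249–260.

Kirkpatrick, D. and Reisch, S. (1984) Upper bounds for sorting integers on random access machines. *Theoretical Computer Science*, **28**, 263–276.

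Nilsson, D. (1998) An efficient algorithm for finding the $M$ most probable configurations in probabilistic expert systems. *Statistics and Computing*, **8**, 159–173.

Seroussi, B. and Golmard, J. L. (1994) An algorithm directly finding the $K$ most probable configurations in Bayesian networks. *International Journal of Approximate Reasoning*, **11**, 205–233.

Tziavelis, N., Gatterbauer, W. and Riedewald, M. (2022) Any-$k$ algorithms for enumerating ranked answers to conjunctive queries. arXiv:2205.05649.

Vaidya, P. M. (1990) An algorithm for linear programming which requires $O(((m+n)n^2+(m+n)^{1.5}n)L)$ arithmetic operations. *Mathematical Programming*, **47**, 175–201.
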